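# Sample-Optimal Covariance Decomposition into Sparse Markov and Independence Domains without Incoherence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Gaussian models whose covariance is the inverse of a sparse precision matrix plus a sparse residual matrix. Janzamin and Anandkumar recovered both components from $n=\Omega(d^2\log p)$ samples, where $p$ is the dimension and $d$ is the maximum degree of the Markov graph. Their guarantee requires mutual incoherence and nonzero entries of size $\Omega(\sqrt{\log p/n})$. We give a polynomial-time estimator that replaces incoherence by a bound on eigenvalues and, at the same order of signal strength, needs only $n=\Omega(d+\log p)$. It recovers both signed supports, with entrywise error $O(\sqrt{\log p/n})$ and spectral error $O(\sqrt{(d+\log p)/n})$ in each domain. Consequently $O(\beta^{-2}\log p)$ samples suffice when the nonzero entries have magnitude at least $\beta$, whatever the degree, and we prove a matching lower bound. We also show that the signal condition cannot be dropped. If Markov edges of size $\frac1{50}\sqrt{\log p/n}$ are allowed, every estimator makes a constant entrywise error in both domains with up to $p^{1/20}$ samples, even at bounded degree.

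**Keywords:** Covariance decomposition, graphical model selection, sparsistency, bias reduction, minimax lower bounds.

## 1. Introduction

A covariance matrix can be learned from fewer samples than variables only if it has structure. Zeros in the covariance encode marginal independence, and zeros in its inverse encode conditional independence. Data may show both effects while neither matrix is sparse. Building on the models of Choi et al. (2010), Janzamin and Anandkumar (2012; 2014) therefore studied the decomposition

$$\Sigma^*={J_M^*}^{-1}+\Sigma_R^*,\tag{1}$$

with a sparse Markov component $J_M^*$ and a sparse residual $\Sigma_R^*$. They gave conditions for identifiability, and proved that a constrained $\ell_1$-penalized likelihood recovers both components when $n=\Omega(d^2\log p)$.

Their theorem imposes three incoherence inequalities and a covariance control condition, and its constants depend on row sums of ${J_M^*}^{-1}$. When there is no residual, such restrictions can be avoided by regressing each variable on its neighbors. That route is unavailable in (1), because the observed precision matrix ${\Sigma^*}^{-1}$ is generally dense. This paper determines the sample complexity of the decomposition for well-conditioned models, without any of these restrictions.

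### Summary of Contributions

Our main result, Theorem 2, compares with the earlier guarantee for recovering both supports as follows.

| | Janzamin and Anandkumar | This paper |
|---|---|---|
| Regularity | incoherence, covariance control, row sums | bounded eigenvalues |
| Smallest nonzero entries | $\Omega(\sqrt{\log p/n})$ | $\Omega(\sqrt{\log p/n})$ |
| Further sample requirement | $\Omega(d^2\log p)$ | $\Omega(d+\log p)$ |
| Entrywise error | $O(\sqrt{\log p/n})$ | $O(\sqrt{\log p/n})$ |
| Spectral error | $O(d\sqrt{\log p/n})$, via row sums | $O(\sqrt{(d+\log p)/n})$ |

Theorem 3 shows that the resulting sample complexity is optimal. Theorem 4 shows that, without incoherence, a lower bound on the Markov edges is needed even for entrywise consistency. Undetectably weak edges can jointly produce a constant change in the decomposition at a distant location.

The same amplification is the obstacle to the upper bound, since small estimation biases can accumulate across the graph. We average batches of samples with complex weights, chosen so that the first $\log p$ Taylor terms of the error have mean zero. We then control all these terms by a recursion on their moments. A globally contracting iteration finds the decomposition without knowing either support.

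To our knowledge, the best previous guarantee for (1) is in the journal version (Janzamin and Anandkumar, 2014), which retains incoherence and the $d^2\log p$ scaling. The case $\Sigma_R^*=0$ is better understood. Ravikumar et al. (2011) analyze the $\ell_1$-penalized likelihood under incoherence. Loh and Wainwright (2017) remove incoherence with $n=\Omega(d^2\log p)$. Column-wise methods also avoid it (Cai et al., 2011; Ren et al., 2015), and Misra et al. (2020) avoid eigenvalue bounds by exhaustive search. These results all require a sparse observed precision matrix.

Several of our tools have precedents. Combining a spectral constraint with shrinkage that leaves large entries unbiased follows Loh and Wainwright (2017), who build on Fan and Li (2001) and Zhang (2010). Contraction of the gradient step is used by Rolfs et al. (2012). Cancelling bias with complex variables goes back at least to Stefanski (1989); for other high-order corrections, see Koltchinskii (2021) and Chang and Kuchibhotla (2026). Our weights factor the truncated exponential series, as do the complex time steps of George et al. (2021). The lower bounds use Fano's method, as in Wang et al. (2010), and mixtures over hidden weak edges, as in Ren et al. (2015).

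## 2. Background and Problem Statement

**Notation:** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ for the spectral, Frobenius and entrywise maximum norms, and $|||\cdot|||_\infty$ for the largest absolute row sum. The space $\mathbb S$ consists of complex $p\times p$ matrices with $Z^T=Z$, where $p\ge2$. Lipschitz constants and norms of maps on $\mathbb S$ refer to the Frobenius norm. The projection $\mathcal P_{\mathcal I}$ sets the entries outside an index set $\mathcal I$ to zero. Unnumbered constants $C,c>0$ are absolute.

### 2.1. Markov and Residual Supports

Abbreviate $J=J_M^*$ and $R=\Sigma_R^*$; both are real and symmetric. Let $S_M$ be the support of $J$, including the diagonal, let $S_R$ be the support of $R$, and put $S=S_M\setminus S_R$. The degree $d$ is the largest number of nonzero off-diagonal entries in a row of $J$. The smallest nonzero off-diagonal magnitudes are $J_{\min}$ and $R_{\min}$, with $\min\emptyset=\infty$.

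### 2.2. Problem Statement

We observe $n$ independent samples from $\mathcal N(0,\Sigma^*)$ and seek estimates $(\widehat J,\widehat R)$. They are *sign consistent* if their entries have the same signs as those of $(J,R)$, with $\operatorname{sign}0=0$. Sign consistency implies recovery of both supports.

## 3. Analysis under Exact Statistics

### 3.1. Assumptions under Exact Statistics

We keep the identifiability conditions of Janzamin and Anandkumar (2012). As in their work, the clipping level $\lambda>0$ is known.

- **(A.0)** $J\succ0$.
- **(A.1)** $|J_{ij}|\le\lambda$ for $i\ne j$.
- **(A.2)** $R_{ii}=0$, and for $i\neq j$, $R_{ij}\ne0$ if and only if $|J_{ij}|=\lambda$.
- **(A.3)** $R_{ij}J_{ij}\le0$.

Our regularity condition involves a known $\kappa\ge1$.

- **(B)** $\kappa^{-1}I\preceq J\preceq\kappa I$ and $0\preceq\Sigma^*\preceq\kappa I$.

### 3.2. Formulation of the Algorithm

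The algorithm takes a matrix $\widetilde\Sigma\in\mathbb S$ and a level $\delta>0$. Set

$$a=\frac1{2\kappa},\qquad \eta=a^2,\qquad \mu=\frac{a^4}4,\qquad \tau=\frac{a^5}4.$$

Let $\Pi$ be the Frobenius projection onto the convex set

$$\mathcal K=\{Z\in\mathbb S:\ aI\preceq\operatorname{Re}Z\preceq a^{-1}I,\ \|\operatorname{Im}Z\|\le\tau\}.$$

It clips the eigenvalues of the real and imaginary parts separately. Define $G(Z)=\Pi Z+\eta(\Pi Z)^{-1}$. For real arguments, $G(Z)-\eta\widetilde\Sigma$ is a gradient step on the Gaussian likelihood.

We next define a shrinkage rule on $\mathbb C$. Let $\phi_2$ be the projection onto $[-\lambda,\lambda]$, and $\phi_1$ the projection onto the closed $\delta$-neighborhood of this interval in $\mathbb C$. Let $\phi_0=\operatorname{sign}(\phi_2)(|\phi_2|-\delta)_+$. With

$$\chi(x)=\min\Big\{1,\frac{\mu(x-\delta)_+}{3\delta}\Big\},\qquad u(z)=\chi(|\operatorname{Re}z|),\qquad v(z)=\chi(|\operatorname{Re}z|-\lambda),$$

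put

$$\phi=(1-u)\phi_0+(u-v)\phi_1+v\phi_2 .$$

This rule removes small entries, preserves intermediate ones, and clips large ones. Let $\Phi$ apply $\phi$ to every off-diagonal entry and leave the diagonal unchanged. We iterate

$$Z_0=I,\qquad Z_{s+1}=\Phi\big(G(Z_s)-\eta\widetilde\Sigma\big).\tag{2}$$

After $t$ steps, set $Y=G(Z_t)-\eta\widetilde\Sigma$ and return

$$\widehat J=\operatorname{Re}\Phi(Y),\qquad 
\widehat R_{ij}=\frac{\widehat J_{ij}-\operatorname{Re}Y_{ij}}{\eta}\,\mathbf 1\{i\ne j,\ |\operatorname{Re}Y_{ij}|>\lambda+\delta\}.\tag{3}$$

Each step uses two symmetric eigendecompositions and one inversion.

### 3.3. Guarantees and Main Results

The first theorem covers exact statistics and a class of perturbations. All proofs are in the appendices.

**Theorem 1 (Stable decomposition).** *Assume (A.0)–(A.3), (B), and*

$$\min\{J_{\min},\eta R_{\min}\}\ge4\delta/\mu.\tag{4}$$

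*Suppose that*

$$\widetilde\Sigma=(J+\Delta)^{-1}+R+V+E,\tag{5}$$

*where $\Delta,V,E\in\mathbb S$, $\Delta$ is supported on $S$, $V$ vanishes on $S$, $\|\Delta\|\le\tau$, and $\max\{\|\Delta\|_\infty,\eta\|V\|_\infty\}\le\delta/2$. If*

$$e_t:=2\kappa\sqrt p\,(1-\mu)^t+2\eta\|E\|_F/\mu\le\delta/2,$$

*then the output (3) is sign consistent, and*

$$\|\widehat J-J-\operatorname{Re}\Delta\|_F\le e_t,\qquad 
\|\widehat R-R-\operatorname{Re}\mathcal P_{S_R}V\|_F\le e_t/\eta.$$

For $\widetilde\Sigma=\Sigma^*$ we may take $\Delta=V=E=0$, so the output converges geometrically to $(J,R)$.

## 4. Sample Analysis of the Algorithm

### 4.1. Weighted Sample Covariance

Fix an integer $q\ge\log p$. After discarding fewer than $q$ samples, assume that $q$ divides $n$. Split the data into $q$ equal batches, and let $\widehat\Sigma_\ell$ be the average of $xx^T$ over batch $\ell$. Define $w_1,\dots,w_q\in\mathbb C$ and the input to (2) by

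$$\prod_{\ell=1}^q(1+w_\ell z)=\sum_{k=0}^q\frac{z^k}{k!},\qquad 
\widetilde\Sigma=\sum_{\ell=1}^qw_\ell\widehat\Sigma_\ell.\tag{6}$$

### 4.2. Assumptions under Sample Statistics

We need no further structural assumption. For comparison, let $\Gamma=J^{-1}\otimes J^{-1}$. The incoherence condition (A.4) of Janzamin and Anandkumar (2012) requires $|||\Gamma_{SS}^{-1}\Gamma_{SS_R}|||_\infty<1/4$ and

$$\max\big\{|||\Gamma_{S_M^cS}\Gamma_{SS}^{-1}|||_\infty,\ |||\Gamma_{S_M^cS}\Gamma_{SS}^{-1}\Gamma_{SS_R}-\Gamma_{S_M^cS_R}|||_\infty\big\}\le1-\alpha$$

for some $\alpha>0$. Their condition (A.5) bounds $K_{SS}=|||\Gamma_{SS}^{-1}|||_\infty$, and their rates treat $K_M=|||J^{-1}|||_\infty$ as a constant. None of these quantities enters our bounds.

### 4.3. Guarantees and Main Results

**Theorem 2.** *There are constants $C_1,\dots,C_4$, depending only on $\kappa$ and polynomially bounded in it, with the following property. Assume (A.0)–(A.3), (B), and*

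$$n\ge C_1(d+q),\qquad \min\{J_{\min},R_{\min}\}\ge C_2\sqrt{q/n}.\tag{7}$$

*Run (2)–(3) on the input (6), with $\delta=C_3\sqrt{q/n}$ and $t\ge\mu^{-1}\log(2\kappa\sqrt{np})$. Then, with probability at least $1-e^{-q}$:*

*a) $\max\{\|\widehat J-J\|_\infty,\|\widehat R-R\|_\infty\}\le C_4\sqrt{q/n}$.*

*b) $\max\{\|\widehat J-J\|,\|\widehat R-R\|\}\le C_4\sqrt{(d+q)/n}$, and $\widehat J\succ0$.*

*c) Both $\widehat J$ and $\widehat R$ are sign consistent.*

The choice $q=\lceil\log p\rceil$ gives the rates in the introduction, with failure probability at most $1/p$. The algorithm does not use $d$.

**Remark 1 (Sample complexity):** Let $\beta=\min\{J_{\min},R_{\min},1\}$. Each row of $J$ has Euclidean norm at most $\kappa$, so $d\beta^2\le\kappa^2$. Both parts of (7) therefore follow from the single condition

$$n\ge C_5\,\beta^{-2}\log p,\tag{8}$$

where $C_5$ depends only on $\kappa$.

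For example, take disjoint stars of even degree $d$, with $J_{ii}=1$ and $\lambda=1/(4\sqrt d)$. Put $(J_{ij},R_{ij})=(-\lambda,\lambda)$ on half the edges of each star, and $(-\lambda/2,0)$ on the rest. Then (B) holds with $\kappa=2$, and $O(d\log p)$ samples suffice. Here $K_M\ge\sqrt d/8$.

**Remark 2 (Comparison of hypotheses):** At bounded degree, the earlier hypotheses imply (B). Restricting the identity $\Gamma J=J^{-1}$ to $S$ gives

$$J_S=\Gamma_{SS}^{-1}(J^{-1})_S-\Gamma_{SS}^{-1}\Gamma_{SS_R}J_{S_R}.$$

The largest entry of $J$ is diagonal, so (A.4) yields $\|J\|_\infty\le\frac43K_{SS}K_M$. Also $\|R\|_\infty\le2K_M$, since $\Sigma^*$ and $J^{-1}$ have the same diagonal. Hence

$$\|J\|\le\tfrac43(d+1)K_{SS}K_M,\qquad\|J^{-1}\|\le K_M,\qquad\|\Sigma^*\|\le(2d+1)K_M.$$

For growing $d$, we do not claim that their hypotheses give a bounded $\kappa$.

The earlier theorem needs a bound on $J_{\min}$ only to recover the Markov support, whereas we use it for all conclusions. Theorem 4 shows that this is unavoidable under (B).

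## 5. Lower Bounds

The first bound matches (8), separately in each domain.

**Theorem 3.** *Let $p\ge32$, $0<\beta_M<\lambda\le1/4$ and $0<\beta_R\le1/4$. Consider the models satisfying (A.0)–(A.3) and (B) with $\kappa=2$, $J_{\min}\ge\beta_M$ and $R_{\min}\ge\beta_R$. If*

$$n\le c\,\min\{\beta_M,\beta_R\}^{-2}\log p,$$

*then every estimator fails to recover the pair of supports with probability at least $1/2$ on some such model.*

The second bound shows what happens when the constant in the condition on $J_{\min}$ is lowered.

**Theorem 4 (Effect of weak Markov edges).** *There are absolute constants $c,p_0>0$ such that the following holds for $p\ge p_0$ and $\log p\le n\le p^{1/20}$. Consider the models satisfying (A.0)–(A.3) and (B) with*

$$\kappa=6,\qquad\lambda=0.2275,\qquad d\le401,\qquad R_{\min}\ge c,\qquad J_{\min}\ge\tfrac1{50}\sqrt{\log p/n}.$$

*For every estimator, each of the following events has probability at least $1/3$ under some such model:*

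$$\|\widehat J-J\|_\infty\ge c,\qquad\|\widehat R-R\|_\infty\ge c,\qquad\operatorname{supp}\widehat R\ne\operatorname{supp}R.$$

Thus, when $\log p\ll n\le p^{1/20}$, a constant factor in $J_{\min}$ separates entrywise error $O(\sqrt{\log p/n})$ from inconsistency. This effect is caused by the residual. If $R=0$ and $d,\kappa$ are bounded, the rate $\sqrt{\log p/n}$ is attainable with no condition on $J_{\min}$ (Cai et al., 2011).

## 6. Conclusion

For well-conditioned models, recovering both domains has sample complexity of order $\beta^{-2}\log p$, and a polynomial-time algorithm attains it without incoherence. Our constants are large and have not been optimized. The sharp dependence on $\kappa$, and the best exponent in Theorem 4, remain open.

## Appendix A. Proof of Theorem 1

**Lemma 1.** *The map $G$ is $(1-2\mu)$-Lipschitz, and $\|Z^{-1}\|\le1/a$ on $\mathcal K$.*

*Proof.* Let $Z\in\mathcal K$ and $P=\operatorname{Re}Z$. For a unit vector $x\in\mathbb C^p$, we have $\operatorname{Re}(x^*Zx)=x^*Px\ge a$. Hence $\|Z^{-1}\|\le1/a$ and $\|Z^{-1}-P^{-1}\|\le\tau/a^2$.

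The derivative of $Z+\eta Z^{-1}$ is $H\mapsto H-\eta Z^{-1}HZ^{-1}$. With $P$ in place of $Z$, this map is self-adjoint with spectrum in $[0,1-a^4]$. The replacement changes the map by at most $2\eta\tau/a^3=a^4/2$ in norm. So the derivative has norm at most $1-a^4/2=1-2\mu$. Finally, $\mathcal K$ is convex and $\Pi$ is 1-Lipschitz. ∎

**Lemma 2.** *The map $\Phi$ is $(1+\mu)$-Lipschitz. Let $Y^*=J-\eta R$. If (4) holds and $\|Y-Y^*\|_\infty\le\delta$, then*

$$\Phi(Y)=J+\mathcal P_S(Y-Y^*),\tag{9}$$

*and for $i\ne j$, $|\operatorname{Re}Y_{ij}|>\lambda+\delta$ if and only if $(i,j)\in S_R$.*

*Proof.* The maps $\phi_0,\phi_1,\phi_2$ are 1-Lipschitz, with $|\phi_1-\phi_0|\le2\delta$ and $|\phi_2-\phi_1|\le\delta$. The functions $0\le v\le u\le1$ are $\mu/(3\delta)$-Lipschitz. Changing first the arguments of the $\phi_i$ and then their weights gives

$$|\phi(z)-\phi(z')|\le|z-z'|+2\delta|u(z)-u(z')|+\delta|v(z)-v(z')|\le(1+\mu)|z-z'|.$$

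Identity (9) is immediate on the diagonal. For $z=Y_{ij}$ with $i\ne j$, use $\chi(4\delta/\mu-\delta)=1$ and consider three cases.

- Off $S_M$, we have $|z|\le\delta$. Thus $u=v=0$ and $\phi(z)=0$.
- On $S$, we have $4\delta/\mu\le|Y^*_{ij}|<\lambda$. Thus $u=1$, $v=0$ and $\phi(z)=z$.
- On $S_R$, (A.2) and (A.3) give $Y^*_{ij}=\operatorname{sign}(J_{ij})(\lambda+\eta|R_{ij}|)$. Thus $u=v=1$ and $\phi(z)=J_{ij}$.

The inequality $|\operatorname{Re}z|>\lambda+\delta$ holds exactly in the third case. ∎

*Proof of Theorem 1.* By Lemmas 1 and 2, the update (2) is a $(1-\mu)$-contraction. The matrix $\bar Z=J+\Delta$ lies in $\mathcal K$, so (5) gives

$$G(\bar Z)-\eta\widetilde\Sigma=Y^*+(\Delta-\eta V)-\eta E.$$

The supports of $\Delta$ and $V$ are disjoint, so this matrix is entrywise within $\delta$ of $Y^*$. By (9), the update sends $\bar Z$ to $\bar Z-\eta\mathcal P_SE$. Since $\|I-\bar Z\|_F\le2\kappa\sqrt p$, induction gives

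$$\|Z_t-\bar Z\|_F\le2\kappa\sqrt p\,(1-\mu)^t+\eta\|E\|_F/\mu.$$

By Lemma 1, the matrix $Y$ in (3) satisfies $\|Y-Y^*-(\Delta-\eta V)\|_F\le e_t$. In particular, $\|Y-Y^*\|_\infty\le\delta$. Lemma 2 now gives

$$\widehat J-J=\operatorname{Re}\mathcal P_S(Y-Y^*),\qquad\widehat R-R=-\eta^{-1}\operatorname{Re}\mathcal P_{S_R}(Y-Y^*).$$

Both Frobenius bounds follow. The errors vanish off the true supports and are entrywise at most $\delta$ and $\delta/\eta$. Sign consistency follows from (4). ∎

## Appendix B. Proof of Theorem 2

Put $W=\widetilde\Sigma-\Sigma^*$. We construct the representation (5) from a Taylor expansion in $W$.

### B.1. Cancellation of the Bias

**Lemma 3.** *The weights satisfy $\sum_\ell w_\ell=1$ and $|w_\ell|\le4/q$. If $Q$ is a homogeneous complex polynomial of degree $1\le k\le q$ in the matrix entries, without conjugates, then $\mathbb EQ(W)=0$.*

*Proof.* Taking logarithms in (6) near zero gives $\sum_\ell\log(1+w_\ell z)=z+O(z^{q+1})$. Thus $\sum_\ell w_\ell=1$, and $\sum_\ell w_\ell^m=0$ for $2\le m\le q$. For $|z|\le q/4$,

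$$\Big|e^{-z}\sum_{k>q}\frac{z^k}{k!}\Big|\le e^{q/4}\,4^{-q}e^q<1.$$

So the truncated exponential has no zero in this disk, which bounds $|w_\ell|$.

Now $W=\sum_\ell w_\ell(\widehat\Sigma_\ell-\Sigma^*)$ is a weighted sum of i.i.d. centered matrices. A joint cumulant of $m$ of its entries equals $\sum_\ell w_\ell^m$ times the corresponding cumulant of $\widehat\Sigma_1-\Sigma^*$. All cumulants of orders $1,\dots,q$ therefore vanish, and so do all moments of these orders. ∎

### B.2. Expansion on the True Support

Let $\mathbb S_S$ be the subspace of $\mathbb S$ supported on $S$. The map $\Gamma:H\mapsto J^{-1}HJ^{-1}$ is self-adjoint with spectrum in $[\kappa^{-2},\kappa^2]$. Its compression to $\mathbb S_S$ thus has an inverse of norm at most $\kappa^2$.

By the inverse function theorem, there are holomorphic maps $A(H)\in\mathbb S_S$ and $B(H)\in\mathbb S$, defined for small $H\in\mathbb S$, with $A(0)=0$ and

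$$B(H)=(J+A(H))^{-1}-J^{-1},\qquad\mathcal P_SB(H)=\mathcal P_SH.\tag{10}$$

Let $A_k,B_k$ be their homogeneous Taylor terms of degree $k\geq1$. These polynomials are defined on all of $\mathbb S$ and depend only on $\mathcal P_SH$. By (10),

$$\mathcal P_SB_1(H)=\mathcal P_SH,\qquad\mathcal P_SB_k(H)=0\quad(k\ge2).\tag{11}$$

We will not need the series to converge at $H=W$.

Define the following power series with nonnegative coefficients:

$$M(x)=\frac{\kappa^4(1-\kappa x)^{-2}}{1-\kappa^4\big((1-\kappa x)^{-2}-1\big)}.$$

Since $\kappa\tau=1/(128\kappa^4)$ and $(1-\kappa\tau)^{-2}\le1+3\kappa\tau$, it converges at $\tau$, and $M(\tau)\le2\kappa^4$. Let $M_k(x_1,\dots,x_k)$ be the coefficient of $z^k$ in $M(\sum_{j\ge1}x_jz^j)$. It is a nonnegative combination of monomials $x_{j_1}\cdots x_{j_m}$ with $j_1+\dots+j_m=k$.

**Lemma 4.** *For every $H\in\mathbb S$ and $k\ge1$, the derivatives satisfy*

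$$\max\{\|DA_k(H)\|,\|DB_k(H)\|\}\le M_{k-1}\big(\|A_1(H)\|,\dots,\|A_{k-1}(H)\|\big).$$

*Proof.* For power series in $z$, write $F\ll f$ if the norm of each coefficient of $F$ is at most the corresponding coefficient of $f$. Put $\xi(z)=\sum_j\|A_j(H)\|z^j$ and $N_z=(J+A(zH))^{-1}$. The Neumann series gives $N_z\ll\kappa/(1-\kappa\xi)$ in spectral norm.

Let $\Gamma_z$ be the map $K\mapsto N_zKN_z$, and let $L_z$ be its compression to $\mathbb S_S$. The inequality $\|PKQ\|_F\le\|P\|\|K\|_F\|Q\|$ gives

$$\Gamma_z\ll\kappa^2(1-\kappa\xi)^{-2},\qquad L_z-L_0\ll\kappa^2\big((1-\kappa\xi)^{-2}-1\big).$$

A second Neumann series gives

$$L_z^{-1}\ll\frac{\kappa^2}{1-\kappa^4\big((1-\kappa\xi)^{-2}-1\big)}.$$

Differentiating (10) yields $DA(zH)=-L_z^{-1}\mathcal P_S$ and $DB(zH)=\Gamma_zL_z^{-1}\mathcal P_S$. Both series are $\ll M(\xi)$. Their coefficients of $z^{k-1}$ are $DA_k(H)$ and $DB_k(H)$. ∎

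### B.3. Moments of the Taylor Terms

Besides Gaussian concentration, we use two published inequalities.

- (Pisier, 1986, Theorem 2.2.) Let $\gamma,\gamma'$ be independent standard Gaussian vectors, and let $F$ be a polynomial map into a finite-dimensional space with norm $|\cdot|$. For $s\ge1$,
$$\mathbb E|F(\gamma)-\mathbb EF(\gamma)|^s\le(\pi/2)^s\,\mathbb E|DF(\gamma)\gamma'|^s.\tag{12}$$
- (Bandeira and van Handel, 2016, Theorem 1.1.) If a real symmetric $p\times p$ matrix $H$ has independent $\mathcal N(0,b_{ij}^2)$ entries for $i\le j$, then
$$\mathbb E\|H\|\le C\Big(\max_i\big(\textstyle\sum_jb_{ij}^2\big)^{1/2}+\max_{i,j}|b_{ij}|\sqrt{\log p}\Big).\tag{13}$$

**Lemma 5.** *Let $Y\in\mathbb S$ be a real-linear function of a standard Gaussian array $\gamma'$.*

*(i) If $\|Y\|_\infty\le\|\gamma'\|_F$ identically, then $\big\|\|Y\|_\infty\big\|_{L^q}\le C\sqrt q$.*

*(ii) If $Y$ is supported on $S_M$ and $\|Y\|_F\le\|\gamma'\|_F$ identically, then $\big\|\|Y\|\big\|_{L^q}\le C\sqrt{d+q}$.*

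*Proof.* Treat the real and imaginary parts separately. In (i), each entry has variance at most one, and taking the maximum costs a factor $p^{2/q}\le e^2$.

In (ii), the covariance is at most the identity on the Euclidean space of real symmetric matrices supported on $S_M$. Adding an independent centered Gaussian produces the standard Gaussian element $H$ of that space. By Jensen's inequality it suffices to bound $H$. Inequality (13) gives $\mathbb E\|H\|\le C\sqrt{d+q}$, and Gaussian concentration adds at most $C\sqrt q$ in $L^q$. ∎

**Lemma 6.** *Let $n\ge d+q$. Put $\nu=\sqrt{q/(d+q)}$ and $\varepsilon=C\kappa^{10}\sqrt{(d+q)/n}$, for a suitable $C$. With probability at least $1-e^{-q}$, for all $1\le k\le q$,*

$$\|A_k(W)\|,\ \|\mathcal P_{S_R}B_k(W)\|\le\tau\varepsilon^k,\qquad\|A_k(W)\|_\infty,\ \|B_k(W)\|_\infty\le\nu\tau\varepsilon^k,$$

*and also $\|\mathcal P_{S_R}W\|\le\tau\varepsilon$ and $\|W\|_\infty\le\nu\tau\varepsilon$.*

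*Proof.* **Step 1: the derivative of $W$.** Write the $n\times p$ data matrix as $X=\gamma\,{\Sigma^*}^{1/2}$, with $\gamma$ standard Gaussian. Then $\widetilde\Sigma=X^T\Omega X$ for a diagonal matrix $\Omega$, and $\|\Omega\|\le4/n$ by Lemma 3. With $X'=\gamma'\,{\Sigma^*}^{1/2}$, the derivative of $W$ in direction $\gamma'$ is

$$W'=X^T\Omega X'+X'^T\Omega X.$$

Let $X_{(j)}$ consist of the columns $i$ of $X$ with $(i,j)\in S_M$. There are at most $d+1$ of them, including column $j$. Put $\Lambda=8\sqrt\kappa\,n^{-1}\max_j\|X_{(j)}\|$. Bounding $X^T\Omega X'$ column by column gives

$$\max\{\|\mathcal P_{S_M}W'\|_F,\ \|W'\|_\infty\}\le\Lambda\|\gamma'\|_F.\tag{14}$$

The spectral norm of an $n\times(d+1)$ standard Gaussian matrix is at most $\sqrt n+\sqrt{d+1}+C\sqrt q$ in $L^q$. The maximum over $j$ costs a factor $p^{1/q}\le e$. Hence $\|\Lambda\|_{L^q}\le C\kappa/\sqrt n$.

**Step 2: a recursion.** For $k\le q$, define the finite numbers

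$$x_k=\big\|\|A_k(W)\|\big\|_{L^{q/k}},\qquad m_{k-1}=M_{k-1}(x_1,\dots,x_{k-1}).$$

If $j_1+\dots+j_m=k-1$, Hölder's inequality gives

$$\Big\|\Lambda\prod_i\|A_{j_i}(W)\|\Big\|_{L^{q/k}}\le\|\Lambda\|_{L^q}\prod_ix_{j_i}.$$

Let $F$ be $A_k$ or $B_k$. Lemma 4 and the triangle inequality in $L^{q/k}$ then give

$$\big\|\Lambda\|DF(W)\|\big\|_{L^{q/k}}\le C\kappa\,m_{k-1}/\sqrt n.\tag{15}$$

By Lemma 3, $F(W)$ has mean zero. Its derivative in direction $\gamma'$ is $DF(W)[\mathcal P_SW']$, which has Frobenius norm at most $\Lambda\|DF(W)\|\|\gamma'\|_F$ by (14). Apply (12) with $s=q/k$, then Lemma 5 conditionally on $\gamma$, and then (15). For every symmetric set $\mathcal I\subseteq S_M$ we obtain

$$\big\|\|\mathcal P_{\mathcal I}F(W)\|\big\|_{L^{q/k}}\le\sigma m_{k-1},\qquad
\big\|\|F(W)\|_\infty\big\|_{L^{q/k}}\le\nu\sigma m_{k-1},\tag{16}$$

where $\sigma=C\kappa\sqrt{(d+q)/n}$. In particular, $x_k\le\sigma m_{k-1}$. The same argument applied directly to (14) bounds $\|\mathcal P_{S_R}W\|$ and $\|W\|_\infty$ in $L^q$ by $\sigma$ and $\nu\sigma$.

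**Step 3: solving the recursion.** Put $r=\tau/(2\kappa^4\sigma)$. We claim that $\sum_{j\le k}x_jr^j\le\tau$ for $0\le k\le q$. This is trivial for $k=0$. If it holds for $k-1$, nonnegativity of the coefficients of $M$ gives

$$\sum_{j=1}^kx_jr^j\le\sum_{j=1}^k\sigma m_{j-1}r^j\le\sigma r\,M\Big(\sum_{j<k}x_jr^j\Big)\le\sigma rM(\tau)\le\tau.$$

This proves the claim, and also shows that $\sigma m_{k-1}\le\tau r^{-k}$. Moreover $\sigma\le\tau/r$.

Set $\varepsilon=e^3/r$, which has the stated form. By (16) and Markov's inequality, each of the $4q+2$ asserted bounds fails with probability at most $e^{-3q}$. Since $4q+2\le e^{2q}$, a union bound completes the proof. ∎

### B.4. Completion of the Proof

Take $C_1$ large enough that $\varepsilon\le1/6$, and work on the event of Lemma 6. Define

$$\Delta=\sum_{k=1}^qA_k(W),\qquad V=W-\sum_{k=1}^qB_k(W),\qquad E=J^{-1}+\sum_{k=1}^qB_k(W)-(J+\Delta)^{-1}.$$

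Then (5) holds, $\Delta$ is supported on $S$, and $V$ vanishes on $S$ by (11). Summing geometric series gives

$$\|\Delta\|,\ \|\mathcal P_{S_R}V\|\le3\tau\varepsilon\le\tau,\qquad\|\Delta\|_\infty,\ \|V\|_\infty\le3\tau\nu\varepsilon.\tag{17}$$

To bound $E$, let $\Delta(z)=\sum_{k\le q}z^kA_k(W)$. On the disk $|z|\le1/(2\varepsilon)$ we have $\|\Delta(z)\|\le\tau$. Thus $(J+\Delta(z))^{-1}$ is holomorphic there, with norm at most $2\kappa$ by Lemma 1. By (10), its Taylor coefficients through order $q$ are $J^{-1},B_1(W),\dots,B_q(W)$. Cauchy's estimates give

$$\|E\|_F\le2\kappa\sqrt p\sum_{k>q}(2\varepsilon)^k\le6\kappa\varepsilon\sqrt p\,3^{-q}\le6\kappa\varepsilon/\sqrt p\le6\kappa\nu\varepsilon.\tag{18}$$

The last step uses $d+q\le pq$.

Now $\nu\varepsilon=C\kappa^{10}\sqrt{q/n}$, and the choice of $t$ gives $2\kappa\sqrt p(1-\mu)^t\le n^{-1/2}$. By (17) and (18), each of $\|\Delta\|_\infty$, $\eta\|V\|_\infty$ and $e_t$ is at most $\delta/2$ for a suitable $C_3$. Taking $C_2=4C_3/(\mu\eta)$ ensures (4).

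Theorem 1 gives c). Together with (17), it gives the bounds in a) and b). Enlarging $C_1$ makes $\|\widehat J-J\|<1/\kappa$, so $\widehat J\succ0$. ∎

## Appendix C. Proofs of the Lower Bounds

### C.1. Proof of Theorem 3

Choose $m=\lfloor p/2\rfloor$ disjoint pairs of coordinates, and let $H_k$ be the adjacency matrix of pair $k$. Put $\lambda'=\max\{\beta_M,\lambda-\beta_R\}$. Consider two families indexed by $k\le m$:

$$(J,R)=(I+\beta_MH_k,\ 0),\qquad (J,R)=\Big(I-\lambda H_k-\lambda'\sum_{j\ne k}H_j,\ \beta_RH_k\Big).$$

All these models belong to the class, and their covariances have spectrum in $[1/2,2]$. Within each family, the pairs of supports are distinct, and the covariances differ by at most $C\beta$ in Frobenius norm. Here $\beta=\beta_M$ for the first family and $\beta=\beta_R$ for the second.

The pairwise Kullback–Leibler divergences of the samples are therefore at most $Cn\beta^2$. By Fano's inequality, the worst-case error probability is at least $1-(Cn\beta^2+\log2)/\log m$. Since $m\ge16$, this is at least $1/2$ for the family with the smaller $\beta$, provided $c$ is small. ∎

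### C.2. Proof of Theorem 4

We build two families of models on a tree. Their decompositions differ by a constant at the root, while their covariances differ only in hidden weak entries at the leaves.

**Step 1: the construction.** Take the complete 100-ary tree of depth $h$, where $h$ is the largest integer with $N:=100^h\le p^{1/3}$. Since $\log2/(3\log100)>1/20$,

$$2^{-h}\le2p^{-1/20}\le2/n.\tag{19}$$

Give each vertex $v$ two coordinates $x_v,y_v$, and put $v^\pm=(e_{x_v}\pm e_{y_v})/\sqrt2$. Give each leaf a private pool of $m=\lfloor p^{2/3}/2\rfloor$ further coordinates. For large $p$, this uses at most $p$ coordinates. Put $\theta_0^2=\log p/(100n)$, $g_0=0.545$, and $u=\frac1{10}\mathbf 1\in\mathbb R^{100}$.

Given $b=(b_0,\dots,b_h)$, a number $\theta\geq0$, and one coordinate $\pi(v)$ from each pool, define a matrix $\Sigma_M(b,\theta,\pi)$. In the orthonormal basis formed by the $v^\pm$ and the remaining coordinate vectors, it is block diagonal, with the following blocks.

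- For the root $o$, the block on $o^+$ is $1/g_0+b_0$.
- For $v$ at depth $\ell<h$, the block on $v^-$ and the vectors $w^+$ of its children is
$$\begin{pmatrix}5-b_\ell&2u^T\\2u&(2+b_{\ell+1})I-uu^T\end{pmatrix}.\tag{20}$$
- For a leaf $v$, the block on $v^-$ and $\pi(v)$ is
$$\begin{pmatrix}1+\theta_0^2-b_h&\theta\\\theta&1\end{pmatrix}.$$
- Every other coordinate has block $1$.

Fix a small absolute constant $\rho>0$. Set $J=\Sigma_M(b,\theta,\pi)^{-1}$. For $v$ at depth $\ell$, set $R_{x_vy_v}=R_{y_vx_v}=\rho-b_\ell$, and let $R$ vanish elsewhere. Adding $R$ raises the diagonal entry at $v^+$ by $\rho-b_\ell$ and lowers that at $v^-$ by the same amount. Hence

$$\Sigma^*=\Sigma_M(\rho\mathbf 1,\theta,\pi),\tag{21}$$

which does not depend on $b$. We also have

$$-2J_{x_vy_v}=J_{v^-v^-}-J_{v^+v^+}.\tag{22}$$

**Step 2: two choices of parameters.** Write $(s,s')=(b_\ell,b_{\ell+1})$ and $D=(5-s)(1+s')-4$. Inverting (20) separately along $u$ and $u^\perp$ gives the parent and child diagonal entries

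$$f(s,s')=\frac{1+s'}D,\qquad g(s,s')=\frac{0.99}{2+s'}+\frac{5-s}{100D}.$$

At the origin,

$$f=1,\qquad g=g_0=1-2\lambda,\qquad\nabla f=(1,-4),\qquad\nabla g=(0.04,-0.4975).$$

*Family 0* has $b=0$, $\theta=\theta_0$, and arbitrary $\pi$. By (22), $J_{x_vy_v}=-\lambda$ and $R_{x_vy_v}=\rho$ at every vertex.

For *family 1*, note that $J_{x_vy_v}=-\lambda$ at depth $1\le\ell<h$ exactly when

$$f(b_\ell,b_{\ell+1})-g(b_{\ell-1},b_\ell)=2\lambda.$$

Near zero, the implicit function theorem solves this as $b_{\ell+1}=\psi(b_{\ell-1},b_\ell)$, with $\psi(0)=0$ and $\nabla\psi(0)=(-0.01,\,0.374375)$. Thus $|\psi(s,s')|\le0.05|s|+0.4|s'|$ on a fixed neighborhood of zero. Start the recursion from $b_0=\rho$ and $b_1=\rho/2$. By induction,

$$|b_\ell|\le\rho\,2^{-\ell}.\tag{23}$$

At the leaves, $J_{x_vy_v}=-\lambda$ holds if $\theta=\theta_1$, where

$$\theta_1^2=\theta_0^2+1-b_h-\frac1{2\lambda+g(b_{h-1},b_h)}.$$

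By (19) and (23), $\theta_1^2=\theta_0^2+O(1/n)$. So $\theta_1^2\in[\theta_0^2/2,\,2\theta_0^2]$ for large $p$. Again $\pi$ is arbitrary.

In family 1, every non-root vertex now has $J_{x_vy_v}=-\lambda$ and $R_{x_vy_v}\ge\rho/2$. At the root, $R_{x_oy_o}=0$ and

$$-2J_{x_oy_o}=f(\rho,\rho/2)-\frac1{1/g_0+\rho}=2\lambda-(1-g_0^2)\rho+O(\rho^2).$$

For small $\rho$, this gives $\lambda/2\le-J_{x_oy_o}\le\lambda-\rho/4$.

**Step 3: membership in the class.** In the original coordinates, the remaining nonzero off-diagonal entries of $J$ are of three kinds.

- Parent–child entries have magnitude $0.1+O(\rho)$.
- Sibling entries have magnitude $0.0225+O(\rho)$.
- Leaf–pool entries have magnitude $(1+o(1))\theta/\sqrt2$, which lies in $[\theta_0/3,\,0.11]$.

For small $\rho$ and large $p$, all these magnitudes lie in $[\frac1{50}\sqrt{\log p/n},\lambda)$. The degree is at most $1+2+198+200=401$.

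At $b=0$, the block (20) has eigenvalues $2$ and $3\pm2\sqrt2$, all in the open interval $(1/6,6)$. The other blocks have spectrum in $[1/2,2]$. By continuity and (21), (B) holds with $\kappa=6$ for small $\rho$. Conditions (A.0)–(A.3) and $R_{\min}\ge\rho/2$ follow from these bounds and Step 2.

**Step 4: the families are indistinguishable.** Let $Q_\theta$ be the law of $n$ samples from (21), averaged over independent uniform choices of the $\pi(v)$. At $\theta=0$, the projection of the data on a leaf direction $v^-$ is independent of all other basis coordinates, and so is each pool coordinate. Therefore

$$\frac{dQ_\theta}{dQ_0}=\prod_{v\text{ leaf}}\frac1m\sum_{j=1}^mL_{v,j},$$

with independent factors under $Q_0$. Here $L_{v,j}$ is the likelihood ratio of $n$ Gaussian pairs with squared correlation $\omega=\theta^2/(1+\theta_0^2-\rho)$ against independent pairs with the same marginals.

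Conditioning on the samples of $v^-$ shows that $\mathbb E_0L_{v,j}L_{v,j'}=1$ for $j\ne j'$. A Gaussian integral gives $\mathbb E_0L_{v,j}^2=(1-\omega)^{-n}$. For $\theta\in\{\theta_0,\theta_1\}$ we have $\omega\le4\theta_0^2\le0.04$, so $(1-\omega)^{-n}\le e^{2n\omega}\le p^{0.08}$. Hence

$$\chi^2(Q_\theta\,\|\,Q_0)\le\exp(Np^{0.08}/m)-1\longrightarrow0,$$

uniformly in $n$. For large $p$, the total variation distance between $Q_{\theta_0}$ and $Q_{\theta_1}$ is thus at most $1/3$. Every test between the two families errs with probability at least $1/3$ on some member.

The root entry of $R$ equals $\rho$ in family 0 and vanishes in family 1. The root entries of $J$ differ by at least $\rho/4$. Recovering $\operatorname{supp}R$, or estimating either matrix with entrywise error below $\rho/8$, would identify the family. The theorem follows with $c=\rho/8$. ∎
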